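# Joint Independence Testing for Random Graphs at the Parametric Rate Is Equivalent to Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel measures such as the Hilbert-Schmidt independence criterion (HSIC) detect dependence of order $n^{-1/2}$ among $M\ge 2$ observed variables. When the variables are the latent positions of $M$ graphs on the same $n$ nodes, the usual approach is to embed each graph separately and then test the embeddings. We prove that, with suitable embeddings, this approach loses nothing against $n^{-1/2}$-alternatives, in every exchangeable graph model and at every sparsity. (i) From $\mathcal O(n^4)$ black-box calls to an arbitrary test, we construct a clustering of each graph into a bounded number of clusters. The test keeps its power, up to any prescribed error, when it sees the node correspondence only through the contingency table of these clusters. (ii) Consequently, an interaction between latent features is detectable if and only if each feature is weakly recoverable from its own graph, and the same equivalence holds in polynomial time. The power is governed by an HSIC whose kernels describe the accuracy of the clusterings. (iii) For latent position random graphs, hiding the Gram matrices costs no local power if and only if the degrees diverge. For sparse two-block graphs we compute the optimal power exactly, and show that the detection boundary jumps from $n^{-1/2}$ to $n^{-1/4}$ when one graph falls below the Kesten-Stigum threshold.

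**Keywords:** Hilbert-Schmidt independence criterion, independence testing, latent position random graph, local power, search-to-decision reduction

## 1 Introduction

Kernel methods give a flexible way to compare a joint distribution with the product of its marginals. The resulting measure, HSIC, was introduced for two variables (Gretton et al., 2005) and later developed for $M\ge2$ variables (Pfister et al., 2018). It is computed from Gram matrices, and it detects dependence of order $n^{-1/2}$ from $n$ samples.

In a multiplex network the variables of interest are hidden. One observes $M$ graphs, called layers, on a common set of nodes, and each layer is driven by its own latent node positions. In a latent position random graph (LPRG; Tang et al., 2013), the Gram matrix of these positions supplies the edge probabilities. The task is to decide whether the $M$ positions of a node are jointly independent.

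Tests for this task, and for its variant with node covariates, typically summarize each layer separately and then compare the summaries. Lee et al. (2019) use diffusion maps, Gao et al. (2022) use fitted block models, and Wen et al. (2023) use adjacency spectral embeddings. Wen and Szabó (2026) extend the last approach to $M\ge2$ layers. They define the graph HSIC (GHSIC), give an estimation bound of order $\tilde{\mathcal O}(n^{-1/3})$, and calibrate a test by permutation. They ask whether the implicit observation of the Gram matrices makes the problem harder, and whether the framework extends to other graph models.

Neighbouring work concerns other null hypotheses. Song et al. (2023) and Sawaya and Olhede (2026) test for dependence between edges given the latent structure. Chatterjee et al. (2022) and Gong et al. (2026) test multilayer block models against graphs without communities. Mossel et al. (2024) relate that kind of detection, in a single sparse block model, to information-theoretic weak recovery.

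To our knowledge, three questions about latent independence have remained open: (i) whether a test that processes the layers jointly can beat all tests built from separate embeddings, (ii) what the optimal power is, and (iii) when dependence can be detected in polynomial time. We study them at the parametric scale. Our **contributions** are as follows.

1. We convert an arbitrary test into separate clusterings of the layers whose contingency table preserves its local power (Theorem 1). The conversion is black-box and runs in polynomial time. It needs no assumption on kernels, spectra or sparsity.
2. We bound the local power by an HSIC built from the accuracy of these clusterings, with a matching converse (Theorem 2). Testing is therefore equivalent to weak recovery, both statistically and computationally (Corollary 3).
3. We determine when the adjacency matrices of LPRGs give the same local power as their Gram matrices (Theorem 4), and find the exact optimal power for sparse two-block layers (Theorem 5).

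Our construction adapts an idea from learning theory: the leading eigenvectors of a smoothed gradient outer product identify the few directions that matter to a function on Gaussian space (Diakonikolas et al., 2024; see also De et al., 2021). We develop an analogue on the space of node alignments, using exchangeable pairs (Stein, 1986). The outcome is related in spirit to the weak regularity lemma (Frieze and Kannan, 1999) and to the Goldreich-Levin reduction (1989). Local experiments under information loss go back to Le Cam and Yang (1988).

Section 2 formulates the problem. Section 3 presents the reduction and its guarantees, and Section 4 treats LPRGs. Section 5 concludes. The proofs are in the supplement.

## 2 Problem Formulation

We first fix **notations**. Let $[n]=\{1,\dots,n\}$, and let $S_n$ be its permutation group. For arrays $a,b:[n]^k\to\mathbb R$ we use the normalized inner product $\langle a,b\rangle=n^{-k}\sum_{\mathbf j}a(\mathbf j)b(\mathbf j)$ and its norm $\|a\|$. A matrix $\Gamma$ acts by $(\Gamma u)(j)=\frac1n\sum_{j'}\Gamma(j,j')u(j')$. Its trace is thus $\frac1n\sum_j\Gamma(j,j)$, and its operator norm is at most $\|\Gamma\|$. Let $\xi$ be a standard normal variable, independent of everything else, with distribution function $\Phi$. Put
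$$z_\alpha=\Phi^{-1}(1-\alpha),\qquad \beta_\alpha(\sigma)=\mathbb P(|\sigma+\xi|>z_{\alpha/2}).$$

**Layers.** The latent positions $X_i=(X_i^m)_{m=1}^M$, $i\in[n]$, are i.i.d., with marginals $\mathbb P^m$ on spaces $\mathcal X^m$. We observe $G=(G^m)_{m=1}^M$.

**Assumption 1 (exchangeable layers).** Given the latent positions, the layers are independent and the law of $G^m$ depends only on $\mathbf X^m=(X_i^m)_{i=1}^n$. Permuting $\mathbf X^m$ relabels the nodes of $G^m$ accordingly, in distribution.

A layer may be a graph of any density, a hypergraph, a Gram matrix or a table of node covariates. A test is a measurable map $T$ from $G$ to a rejection probability in $[0,1]$.

**Hypotheses.** The null law of $X_i$ is $\mathbb P_0=\otimes_m\mathbb P^m$. The local alternatives are
$$\mathrm d\mathbb P_h=(1+h/\sqrt n)\,\mathrm d\mathbb P_0,\qquad h\in\mathcal D_R,\quad 1\le R\le\sqrt n/2.$$
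Here $\mathcal D_R$ consists of the finite sums
$$h=\sum_\nu\gamma_\nu\otimes_{m=1}^Mu_\nu^m,\qquad \sum_\nu|\gamma_\nu|\le R,\quad |u^m_\nu|\le1,$$
in which every term has at least two factors of mean zero. Thus $\mathbb P_h$ has marginals $\mathbb P^m$. We write $\mathbb E_h$ and $\mathbb E_0$ for expectations in the whole experiment. Stochastic orders refer to the null unless stated otherwise.

For bounded kernels $r^m$ and $r=\otimes_mr^m$,
$$n\,\mathrm{HSIC}_r^2(\mathbb P_h)=\iint r(x,x')h(x)h(x')\,\mathrm d\mathbb P_0(x)\,\mathrm d\mathbb P_0(x'),\tag{1}$$
which does not depend on $n$. GHSIC is the case in which the $r^m$ are the kernels that generate the edges.

**Clusterings.** A clustering of layer $m$ is a randomized map $G^m\mapsto c^m\in[K]^n$ that commutes with relabelling in distribution and uses its own independent randomness.

We identify a function $u$ on $\mathcal X^m$ with the vector $(u(X_i^m))_i$, and $h$ with the array $h(X^1_{j_1},\dots,X^M_{j_M})$. Let $\bar u$ replace each entry of $u$ by the mean of $u$ over its cluster, and put
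$$\bar h=\sum_\nu\gamma_\nu\otimes_m\bar u_\nu^m,\qquad \bar L_h=\prod_{i=1}^n\Big(1+\frac{\bar h(i,\dots,i)}{\sqrt n}\Big).$$
A centered function $u$ is *weakly recoverable* from a layer if some sequence of clusterings with fixed $K$ has $\liminf_n\mathbb E_0\|\bar u\|>0$.

The *contingency table* is $N(\kappa)=\#\{i:(c_i^1,\dots,c_i^M)=\kappa\}$, for $\kappa\in[K]^M$. Given $T$, the *shuffled test* $T^c$ permutes the nodes uniformly within clusters, independently in each layer. It then applies one common uniform relabelling and runs $T$. Given the clustered layers up to isomorphism, $T^c$ depends on the node correspondence only through $N$.

**Remarks:**

- With cluster indicators as features, the tensor whose norm is the GHSIC estimator (Wen and Szabó, 2026, Lemma 1) equals $N/n$ minus the product of its marginals.
- Every bounded $h$ that preserves the marginals is an $L^2(\mathbb P_0)$-limit of elements of $\bigcup_R\mathcal D_R$. By tensorization of the Hellinger distance, replacing $h$ by $h'$ changes limiting powers by $\mathcal O(\|h-h'\|_{L^2(\mathbb P_0)})$. So the classes $\mathcal D_R$ approximate every such direction.

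## 3 Proposed Reduction

We associate with the test $T$ one Gram matrix per layer, and cluster its spectral embedding. Fix $s\in(0,1]$ with $1/s$ an integer.

For $\pi=(\pi_m)_m\in S_n^M$, let $G_\pi$ be the tuple in which position $i$ of layer $m$ holds node $\pi_m(i)$. Write $\pi(i)=(\pi_m(i))_m$. Define a random walk on $S_n^M$ by drawing independent uniform $I,J_1,\dots,J_M\in[n]$ and setting
$$\pi'_m=\pi_m\circ(I\ J_m),\qquad m\in[M],$$
where $(I\ J_m)$ is a transposition. Let $Q$ be the transition operator. Then $H_s=e^{-sn(\mathrm{Id}-Q)}$ performs a Poisson$(sn)$ number of steps. For $\mathbf j\in[n]^M$, put
$$f(\pi)=T(G_\pi),\qquad F=H_sf,\qquad \nabla F(\pi)(\mathbf j)=\sqrt n\;\mathbb E\big[F(\pi')-F(\pi)\,\big|\,G,\ \pi,\ \pi'(I)=\mathbf j\big].$$
This array measures how the smoothed test responds when the nodes $j_1,\dots,j_M$ are aligned. The Gram matrix of the test in layer $m$ is
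$$\Gamma^m(j,j')=\mathbb E_0\big[\nabla F(\pi)(j,\mathbf j^{-m})\,\nabla F(\pi)(j',\mathbf j^{-m})\,\big|\,G^m\big].\tag{2}$$
Here $j$ and $j'$ occupy coordinate $m$. The expectation is over uniform $\pi$, uniform remaining indices $\mathbf j^{-m}$, and independent draws of the other layers.

The clustering $c^m$ is computed in three steps.

1. Form a symmetric Monte Carlo estimate $\hat\Gamma^m$ of (2), with $n^2/s^2$ samples per entry.
2. Compute its $d=s^{-2}$ leading orthonormal eigenvectors, or all of them if $n\le d$.
3. Set entries exceeding $s^{-2}$ in absolute value to zero, and round the others toward zero to multiples of $s^2$. Nodes with the same rounded entries form a cluster.

This gives at most $K=(2s^{-4}+1)^d$ clusters. To make the procedure commute with relabelling, we apply a uniform relabelling first and undo it at the end.

### 3.1 Main Result

**Theorem 1 (Completeness of separate clustering).** Under Assumption 1, let $T$ be any test, and let $c=(c^m)_m$ be the clusterings above. Then $\mathbb E_0T^c=\mathbb E_0T$. For every $h\in\mathcal D_R$,
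$$\max\Big\{\big|\mathbb E_hT-\mathbb E_0[T\bar L_h]\big|,\ \big|\mathbb E_hT^c-\mathbb E_0[T\bar L_h]\big|\Big\}\le C_Me^{R^2}\Big(R\sqrt s+\frac{R^3}{\sqrt{sn}}\Big),\tag{3}$$
where $C_M$ depends only on $M$. In particular, for every $\varepsilon>0$ there are $s$, $K$ and $n_0$, depending only on $(M,R,\varepsilon)$, such that
$$\sup_{h\in\mathcal D_R}|\mathbb E_hT^c-\mathbb E_hT|\le\varepsilon\qquad\text{for all }n\ge n_0.$$

From now on the latent spaces and $h$ are fixed while $n\to\infty$. A clustering has *confusion probabilities* $p^m(\kappa\mid x)$ if, for every bounded $u$,
$$\frac1n\sum_i\mathbb 1\{c_i^m=\kappa\}u(X_i^m)\to\int p^m(\kappa\mid x)u(x)\,\mathrm d\mathbb P^m(x)\quad\text{in probability.}$$
Its *recovery kernel* is then
$$r^m(x,x')=\sum_{\kappa:\,p^m(\kappa)>0}\frac{p^m(\kappa\mid x)\,p^m(\kappa\mid x')}{p^m(\kappa)},\qquad p^m(\kappa)=\int p^m(\kappa\mid x)\,\mathrm d\mathbb P^m(x).$$
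An arbitrary clustering is *dominated* by a bounded kernel $r^m$ if, for every bounded $u$,
$$\|\bar u\|^2\le\iint r^m(x,x')u(x)u(x')\,\mathrm d\mathbb P^m(x)\,\mathrm d\mathbb P^m(x')+o_p(1).$$
Equality holds when $r^m$ is the clustering's own recovery kernel.

**Theorem 2 (Local power is governed by an HSIC).** Fix $h\in\mathcal D_R$ and $s$, and put $\varepsilon=C_MRe^{R^2}\sqrt s$. Let $T=T_n$ satisfy $\limsup_n\mathbb E_0T\le\alpha$, and let $c$ be the clusterings extracted from $T$.

(i) We have $|\mathbb E_hT-\mathbb E_0T|\le\mathbb E_0\|\bar h\|+\varepsilon+o(1)$.

(ii) If $\|\bar h\|\le\sigma+o_p(1)$, then
$$\mathbb E_hT\le\Phi(\sigma-z_\alpha)+\varepsilon+o(1),\qquad \tfrac12(\mathbb E_hT+\mathbb E_{-h}T)\le\beta_\alpha(\sigma)+\varepsilon+o(1).$$
If each $c^m$ is dominated by $r^m$, one can take $\sigma=\sqrt n\,\mathrm{HSIC}_r(\mathbb P_h)$.

(iii) Conversely, any clusterings with recovery kernels $r^m$ give a test of asymptotic level $\alpha$ and limiting power
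$$\Phi\big(\sqrt n\,\mathrm{HSIC}_r(\mathbb P_h)-z_\alpha\big).\tag{4}$$
Its statistic is linear in the centered contingency table.

**Corollary 3 (Testing is equivalent to recovery).** Let $h=t\otimes_mu^m$, with $t\ne0$ and each $u^m$ bounded and centered. The following are equivalent.

(a) Some sequence of tests has $\liminf_n(\mathbb E_hT-\mathbb E_0T)>0$.

(b) For every $m$, the function $u^m$ is weakly recoverable from layer $m$.

If the layers can be sampled in polynomial time, the equivalence also holds with both the tests and the clusterings restricted to randomized polynomial time.

**Remarks (interpretation):**

- Suppose each $r^m$ dominates all clusterings of layer $m$ and is an $L^2$-limit of recovery kernels. Letting $s\to0$ shows that (4) is exactly the optimal power. For layers that can be sampled efficiently, the same holds within polynomial time. The reduction thus loses no constant factor.
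- Condition (b) involves neither $t$ nor any relation between the layers. At this scale, informative layers cannot compensate for one that cannot be clustered.
- In block models with enough communities, weak recovery is possible in a range where it is conjectured to be computationally hard (Decelle et al., 2011; Banks et al., 2016). By Corollary 3, hardness of weak recovery as defined here passes to independence testing, already for $M=2$.

**Remarks (embedding dimension):** The dimension $d=\mathcal O_M(R^4e^{4R^2}\varepsilon^{-4})$ does not depend on $n$ or on the model. Exponential growth of $\log K$ in $R^2$ is unavoidable in (3).

To see this, take uniform signs and $h=Rx^1x^2$. Layer 2 displays $\mathbf X^2$. Layer 1 displays $\mathbf X^1$ at a uniform place in a list of $B=\lceil e^{R^2/16}\rceil$ independent sign vectors. Reject if some listed vector $v$ has $\sqrt n\langle v,\mathbf X^2\rangle>R/2$. For large $R$, the limiting power exceeds the level by $3/4$. An error of at most $1/4$ in (3) then forces $\mathbb E_0\|\bar h\|\ge1/2-o(1)$, by the proof of Theorem 2(i).

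At a uniform node, the $B$ signs are asymptotically independent, so their mutual informations with the cluster label sum to at most $\log K+o_p(1)$. Pinsker's inequality gives $\mathbb E_0\|\bar h\|^2\le2R^2(\log K)/B+o(1)$. Hence $\log K\ge B/(8R^2)$.

**Remarks (computational complexity):**

- Running the walk from $\pi'$ and from $\pi$, and calling $T$ at both endpoints, gives an unbiased estimate of $\nabla F(\pi)(\mathbf j)$ bounded by $\sqrt n$. Multiplying two conditionally independent estimates gives one sample for (2). The reduction thus makes at most $4n^4/s^2$ calls per layer, and the exponent of $n$ does not depend on the accuracy.
- The reference layers in (2) are needed without their latent positions. If no sampler is available, the observed other layers can be used instead. Theorem 1 still holds, and the reduction then uses no knowledge of the model. In this version $c^m$ also depends on the other layers, but only up to isomorphism.

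## 4 Latent Position Random Graphs

### 4.1 General Kernels

Let $\mathcal X^m$ be compact metric, and let $\mathbb P^m$ have full support. Let $k^m$ be a continuous $[0,1]$-valued kernel with an injective feature map, as is the case for universal kernels. Write $\mathbf K^m=[k^m(X_i^m,X_j^m)]_{i,j}$. The edges of layer $m$ are conditionally independent, with probabilities $\rho_nK^m_{ij}$ for some $\rho_n\in(0,1]$. Wen and Szabó (2026) consider $\rho_n=1$.

**Theorem 4 (The cost of implicit Gram matrices).**

(i) Suppose $n\rho_n\to\infty$. For every sequence of tests $T$ based on $(\mathbf K^m)_m$, there are tests $T'$ based on $G$, with the same level, such that $\mathbb E_hT'-\mathbb E_hT\to0$ for all $h\in\bigcup_R\mathcal D_R$.

(ii) Suppose $n\rho_n$ is bounded and $h\ne0$ in $L^2(\mathbb P_0)$. For large $n$, some test based on $(\mathbf K^m)_m$ has power against $h$ exceeding that of every graph test of the same level by a positive constant.

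Part (i) requires no eigenvalue decay, no eigengap and no minimal growth of the degrees.

### 4.2 Sparse Two-Block Layers

Let each $X_i^m$ be a uniform sign. Layer $m$ has edge probabilities $\frac{D_m}n(1+\lambda_mX_i^mX_j^m)$, with fixed $D_m>0$ and $\lambda_m\in(0,1)$. Consider $h(x)=t\prod_mx^m$, where we now allow $0<t\le\sqrt n$ to depend on $n$.

The associated *broadcast tree* has Poisson$(D_m)$ offspring and a uniform sign at the root. Each child copies its parent's sign with probability $(1+\lambda_m)/2$ and flips it otherwise. Let $q_{m,\ell}$ be the second moment of the posterior mean of the root sign, given the tree and the signs at depth $\ell$. It decreases to a limit $q_m$. This limit is positive exactly above the Kesten-Stigum threshold, that is, when $D_m\lambda_m^2>1$ (Evans et al., 2000).

**Theorem 5 (Exact power and detection boundaries).**

(i) For fixed $t$, the optimal limiting power at asymptotic level $\alpha$ is
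$$\beta_\alpha\big(t\sqrt{q_1\cdots q_M}\big).$$
No test exceeds it, and polynomial-time tests come arbitrarily close to it.

(ii) If $D_1\lambda_1^2<1$ and $t=o(n^{1/4})$, then $\mathbb E_hT-\mathbb E_0T\to0$ for all tests. If $D_m\lambda_m^2>1$ for all $m\ge2$ and $t/n^{1/4}\to\infty$, then a polynomial-time test has level tending to zero and power tending to one.

(iii) If two layers have $D_m\lambda_m^2<1$ and $t=o(\sqrt n)$, then $\mathbb E_hT-\mathbb E_0T\to0$ for all tests.

Off the threshold, the smallest detectable dependence $t/\sqrt n$ is thus of order $n^{-1/2}$ with no subcritical layer, and of order $n^{-1/4}$ with one. With two, no vanishing dependence is detectable. Part (ii) also shows that Corollary 3 cannot extend to arbitrarily large separations.

## 5 Conclusions

Against local alternatives, every test of joint independence can be reduced to separate clusterings of the layers, using the node correspondence only through their contingency table. Optimal testing and optimal recovery are therefore linked without loss, also in polynomial time.

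The results assume conditionally independent layers, and the tests that attain our power bounds use knowledge of the model. We have not studied the rate of estimating GHSIC. Further questions include (i) the detection boundary exactly at the Kesten-Stigum threshold, (ii) the optimal recovery kernels of general bounded-degree LPRGs, and (iii) the best dependence of $K$ on $\varepsilon$.

# Supplement

Section A states the external results. Section B contains our lemmas and the proofs of the main statements.

## A External Results

These results are used only for Theorem 5. The first three concern one two-block layer with parameters $(D,\lambda)$ and sign vector $x$.

**Lemma 6 (Weak recovery; Massoulié, 2014; Mossel et al., 2018).** If $D\lambda^2>1$, there are $\omega_0>0$ and a polynomial-time algorithm whose output $y\in\{\pm1\}^n$ satisfies $|\langle y,x\rangle|\ge\omega_0$ with probability tending to one.

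**Lemma 7 (Local structure; Mossel et al., 2015).** For fixed $\ell$, the signed depth-$\ell$ neighbourhood of a node converges in total variation to the broadcast tree truncated at depth $\ell$. The same exploration shows that the neighbourhoods of two fixed nodes are asymptotically disjoint and independent.

**Lemma 8 (Robust reconstruction; Yu and Polyanskiy, 2022, Theorem 1).** Suppose the signs at depth $\ell$ of the broadcast tree are observed after independent flips with a fixed probability below $1/2$. The second moment of the root's posterior mean has the same limit $q$, as $\ell\to\infty$, as without the flips.

**Lemma 9 (Hypercontractivity; Bonami, 1970).** For $1<p\le2$ and $W:\{\pm1\}^n\to\mathbb R$ with Fourier-Walsh coefficients $\hat W(S)$, we have $\sum_S(p-1)^{|S|}\hat W(S)^2\le\|W\|_{L^p}^2$.

## B Own Results

Throughout, $\pi$ is uniform on $S_n^M$ and independent of the data, $\pi'$ is one step of the walk, and $\mathbf j=\pi'(I)$. We repeatedly use two facts.

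- The pair $(\pi',I)$ has the law of $(\pi,I)$.
- Given $(\pi,I)$, the tuple $\mathbf j=(\pi_m(J_m))_m$ is uniform on $[n]^M$.

The expectation $\mathbb E_\pi$ integrates only $\pi$ and the step, while $\mathbb E_0$ integrates everything. Put $\|\phi\|_\pi^2=\mathbb E_\pi\phi^2$. Constants $C$ depend only on $M$. For an array $b$ on $[n]^M$, define
$$L_b(\pi)=\prod_i\Big(1+\frac{b(\pi(i))}{\sqrt n}\Big),\qquad Z_b(\pi)=\frac1{\sqrt n}\sum_ib(\pi(i)).$$
Let $b_{(m)}$ be the average of $b$ over all indices except the $m$-th.

### B.1 Lemmas to the Proof of Theorem 1

**Lemma 10 (Smoothing and moments).**

(i) $\mathbb E_\pi\|\nabla F\|^2\le n\,\mathbb E_\pi(F(\pi')-F(\pi))^2\le1/s$.

(ii) If $\|b\|_\infty\le R$, then $\|L_b-H_sL_b\|_\pi\le CR\sqrt s\,\|L_b\|_\pi$.

(iii) Let $h\in\mathcal D_R$, and let $b$ be a convex combination of arrays $h\circ\tau$, $\tau\in S_n^M$. The weights may depend on the data but not on $\pi$. Then $\mathbb E_0L_b(\pi)^p\le e^{p^2R^2/2}$ for $p\ge1$.

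*Proof.* For fixed $(I,J_1,\dots,J_M)$ the step is an involution, so $Q$ is self-adjoint. The positive semidefinite operator $n(\mathrm{Id}-Q)$ has quadratic form $\mathcal E(\phi)=\frac n2\mathbb E_\pi(\phi(\pi')-\phi(\pi))^2$. The inequalities $xe^{-2sx}\le1/(2s)$ and $(1-e^{-sx})^2\le sx$, for $x\ge0$, give
$$\mathcal E(H_s\phi)\le\|\phi\|_\pi^2/(2s),\qquad \|\phi-H_s\phi\|_\pi^2\le s\,\mathcal E(\phi).$$
The first bound and Jensen's inequality prove (i).

The factors of $L_b$ lie in $[1/2,3/2]$, and a step changes at most $M+1$ of them. Hence $|L_b(\pi')/L_b(\pi)-1|\le CR/\sqrt n$, and the second bound proves (ii).

For (iii), use $L_b\le e^{Z_b}$ and convexity. Each $\tau\pi$ is uniform, so $\mathbb E_\pi e^{pZ_b}\le\mathbb E_\pi e^{pZ_h}$. Under the null, $Z_h(\pi)$ has the law of $n^{-1/2}\sum_ih(X_i)$, and Hoeffding's lemma applies. ∎

The next lemma shows that $\nabla F$ is approximately the derivative of the power with respect to the alternative.

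**Lemma 11 (Integration by parts).** Let $\|b\|_\infty\le R$, $\|a\|_\infty\le2R$ and $\langle a,1\rangle=0$. Then
$$\Big|\frac{\mathrm d}{\mathrm d\theta}\mathbb E_\pi[FL_{b+\theta a}]\Big|_{\theta=0}-\mathbb E_\pi\big[L_b\langle a,\nabla F\rangle\big]\Big|\le C\|L_b\|_\pi\Big(\frac{R^3}{\sqrt{sn}}+R\sum_m\|a_{(m)}\|\Big).$$

*Proof.* Let $L^-$ be $L_b$ with the factor at position $I$ removed. The derivative equals
$$\sqrt n\,\mathbb E_\pi[F(\pi)a(\pi(I))L^-(\pi)]=\sqrt n\,\mathbb E_\pi[F(\pi')a(\mathbf j)L^-(\pi')]=A_1+A_2,$$
where
$$A_1=\sqrt n\,\mathbb E_\pi\big[(F(\pi')-F(\pi))a(\mathbf j)L^-(\pi')\big],\qquad A_2=\sqrt n\,\mathbb E_\pi\big[F(\pi)a(\mathbf j)L^-(\pi')\big].$$

**Term $A_1$.** Replacing $L^-(\pi')$ by $L_b(\pi)$ gives exactly $\mathbb E_\pi[L_b\langle a,\nabla F\rangle]$. Since $|L^-(\pi')/L_b(\pi)-1|\le CR/\sqrt n$, Lemma 10(i) bounds the error by
$$CR^2\,\mathbb E_\pi\big[|F(\pi')-F(\pi)|\,L_b(\pi)\big]\le CR^2\|L_b\|_\pi/\sqrt{sn}.$$

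**Term $A_2$.** Condition on $(\pi,I)$. Let $1+\zeta_m$ be the factor by which $L^-$ changes if only the swap in layer $m$ is made. Then $\zeta_m$ is a function of $j_m$ alone, and $|\zeta_m|\le CR/\sqrt n$.

If the $J_m$ are distinct, the swaps affect different factors of $L^-$, so $L^-(\pi')=L^-(\pi)\prod_m(1+\zeta_m)$. The $J_m$ fail to be distinct with probability at most $M^2/n$. Expanding the product gives
$$\mathbb E_\pi[a(\mathbf j)L^-(\pi')\mid\pi,I]=L^-(\pi)\Big(\langle a,1\rangle+\sum_m\langle a_{(m)},\zeta_m\rangle+\delta\Big),\qquad|\delta|\le CR^3/n.$$
The first term vanishes. Since $0\le F\le1$ and $L^-\le2L_b$,
$$|A_2|\le C\|L_b\|_\pi\Big(R\sum_m\|a_{(m)}\|+R^3/\sqrt n\Big).\qquad∎$$

**Lemma 12 (The clusters capture the Gram matrix).** Let $w$ be any random vector with $\|w\|\le1$, $\|w\|_\infty\le2$ and mean zero on every cluster of $c^m$. Then $\mathbb E_0\langle w,\Gamma^mw\rangle\le38s$.

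*Proof.* The matrix $\Gamma^m$ is positive semidefinite, with trace at most $1/s$ by Lemma 10(i). Hence its $(d+1)$-th eigenvalue is at most $s$. Let $\Delta=\|\hat\Gamma^m-\Gamma^m\|$. The Monte Carlo samples are unbiased and bounded by $n$, so $\mathbb E_0\Delta\le s$.

Let $v$ be a retained eigenvector and $\tilde v$ its rounded version. Then
$$\tfrac1n\sum_j|v_j-\tilde v_j|\le s^2+s^2\|v\|^2=2s^2.$$
Since $\tilde v$ is constant on clusters, $|\langle w,v\rangle|=|\langle w,v-\tilde v\rangle|\le4s^2$.

Write $w=w_1+w_2$, with $w_1$ the projection onto the retained eigenvectors. Then $\|w_1\|^2\le16ds^4=16s^2$. Weyl's inequality gives $\langle w_2,\Gamma^mw_2\rangle\le s+2\Delta$. Therefore
$$\langle w,\Gamma^mw\rangle\le2\|w_1\|^2/s+2(s+2\Delta)\le34s+4\Delta.\qquad∎$$

### B.2 Proofs

#### B.2.1 Proof of Theorem 1

Under the null, the triples $(\mathbf X^m,G^m,c^m)$ are independent, and each is exchangeable. Relabelling them by $\pi$ preserves their joint law, so
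$$\mathbb E_hT=\mathbb E_0[f(\pi)L_h(\pi)],\qquad \mathbb E_0[T\bar L_h]=\mathbb E_0[f(\pi)L_{\bar h}(\pi)].$$
Let $\tau=(\tau_m)_m$ be uniform among the cluster-preserving permutations. The common relabelling in $T^c$ does not affect its power. Relabelling by $\pi$ and then shuffling within clusters produces $G_{\tau\pi}$ in distribution. Since $\tau^{-1}$ has the law of $\tau$,
$$\mathbb E_hT^c=\mathbb E_0[f(\tau\pi)L_h(\pi)]=\mathbb E_0[f(\pi)L_{h\circ\tau}(\pi)].$$
Taking $h=0$ proves that the levels agree.

It remains to compare $\mathbb E_0[fL_{h\circ\tau}]$ with $\mathbb E_0[fL_{\bar h}]$, where $\tau$ is either as above or the identity. Put
$$a=h\circ\tau-\bar h,\qquad b_\theta=\bar h+\theta a,\quad\theta\in[0,1].$$
The array $\bar h$ is the average of $h$ over cluster-preserving permutations. Hence $\langle a,1\rangle=0$ and $\|b_\theta\|_\infty\le R$. Lemma 10(iii) gives $\mathbb E_0L_{b_\theta}^2\le e^{2R^2}$.

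**Smoothing.** By self-adjointness of $H_s$ and Lemma 10(ii),
$$\big|\mathbb E_0[(f-F)L_{b_\theta}]\big|=\big|\mathbb E_0[f\,(L_{b_\theta}-H_sL_{b_\theta})]\big|\le CR\sqrt s\,e^{R^2}.\tag{5}$$

**Marginals.** Let $w_\nu^m=u_\nu^m\circ\tau_m-\bar u_\nu^m$. Then
$$a_{(m)}=\sum_\nu\gamma_\nu w_\nu^m\prod_{l\ne m}\langle u_\nu^l,1\rangle.$$
Each product contains the sample mean of a centered function bounded by one. Therefore
$$(\mathbb E_0\|a_{(m)}\|^2)^{1/2}\le R/\sqrt n.\tag{6}$$

**Main term.** By telescoping, $a=\sum_\nu\gamma_\nu\sum_ma_{\nu,m}$. Here $a_{\nu,m}$ is a tensor product whose $m$-th factor is $w=w_\nu^m$ and whose other factors are bounded by one. The Cauchy-Schwarz inequality gives
$$\langle a_{\nu,m},\nabla F\rangle^2\le n^{-(M-1)}\sum_{\mathbf j^{-m}}\big\langle w,\nabla F(\cdot,\mathbf j^{-m})\big\rangle^2.\tag{7}$$
The pair $(w,G^m)$ is independent of $\pi$ and of the other layers. Given this pair, the right side of (7) therefore has expectation $\langle w,\Gamma^mw\rangle$. The vector $w$ satisfies the conditions of Lemma 12, so
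$$\big(\mathbb E_0\langle a,\nabla F\rangle^2\big)^{1/2}\le MR\sqrt{38s}.\tag{8}$$

Apply Lemma 11 with $b=b_\theta$ and take expectations. The Cauchy-Schwarz inequality, (6) and (8) give
$$\Big|\frac{\mathrm d}{\mathrm d\theta}\mathbb E_0[FL_{b_\theta}]\Big|\le Ce^{R^2}\Big(R\sqrt s+\frac{R^3}{\sqrt{sn}}\Big).$$
Integrating over $[0,1]$ and using (5) at both endpoints proves (3).

Finally, suppose the observed layers serve as references. The joint law of the triples is still invariant under $S_n^M$, because (2) averages over $\pi$. The right side of (7) has $\mathbb E_\pi$-expectation $\langle w,\Gamma^mw\rangle$ by definition. The rest of the proof is unchanged. ∎

#### B.2.2 Gaussian Limits

The next lemma is a version of the combinatorial central limit theorem (Hoeffding, 1951). Let
$$b^\circ=b-\sum_mb_{(m)}+(M-1)\langle b,1\rangle$$
be the orthogonal projection of $b$ onto the arrays with zero marginals.

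**Lemma 13.** We have $Z_b=\sqrt n\langle b,1\rangle+Z_{b^\circ}$. For uniformly bounded arrays $b$ and fixed $y$,
$$\mathbb E_\pi e^{\mathrm iyZ_{b^\circ}}=e^{-y^2\|b^\circ\|^2/2}+\mathcal O(n^{-1/2}).$$

*Proof.* The first identity holds because each $\pi_m$ is a bijection. For the second, assume $b=b^\circ$ and let $\varphi(y)=\mathbb E_\pi e^{\mathrm iyZ_b}$. The two facts about the walk give
$$\varphi'(y)=\mathrm i\sqrt n\,\mathbb E_\pi\big[b(\mathbf j)\big(e^{\mathrm iyZ_b(\pi')}-e^{\mathrm iyZ_b(\pi)}\big)\big].$$
The variable $\sqrt n(Z_b(\pi')-Z_b(\pi))$ is bounded. Given $(\pi,I)$, and when the $J_m$ are distinct, it equals $b(\mathbf j)$ plus terms that each depend on at most one $j_m$. Those terms are orthogonal to $b$. Taylor expansion gives $\varphi'(y)=-y\|b\|^2\varphi(y)+\mathcal O(n^{-1/2})$, locally uniformly in $y$. Solving this equation proves the claim. ∎

By linearity, finitely many $Z_{b^\circ}$ are jointly asymptotically Gaussian given the data, with covariances equal to the inner products of the projected arrays. We record three consequences.

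First, for uniformly bounded $b$,
$$\tfrac1n\textstyle\sum_ib(\pi(i))=\langle b,1\rangle+o_p(1).\tag{9}$$

Second, let $b\in\{\pm h,\pm\bar h\}$. The two centered factors in each term give $\langle b,1\rangle=\mathcal O_p(1/n)$ and $\|b-b^\circ\|=o_p(1)$. Expanding the logarithm and applying (9) to $b^2$ gives
$$\log L_b=Z_{b^\circ}-\tfrac12\|b\|^2+o_p(1).\tag{10}$$
All powers of $L_b$ are uniformly integrable by Lemma 10(iii).

Third, let $w(\mathbf j)$ be a fixed bounded function of node-level outputs at $j_1,\dots,j_M$. Suppose these outputs are computed separately from the layers and commute with relabelling. By exchangeability, the law of $Z_{w^\circ}(\mathrm{id})$ under $\mathbb P_h$ is the null law of $Z_{w^\circ}(\pi)$ tilted by $L_h(\pi)$. Tilting the joint Gaussian limit by (10) shows that
$$Z_{w^\circ}(\mathrm{id})\text{ under }\mathbb P_h\text{ is asymptotically distributed as }\langle w^\circ,h\rangle+\|w^\circ\|\xi\text{ under }\mathbb P_0,\tag{11}$$
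jointly with $\|w^\circ\|$. Such statements mean that expectations of bounded continuous functions differ by $o(1)$. They follow by passing to subsequences along which the bounded inner products converge in law.

#### B.2.3 Proof of Theorem 2

By (10), $\bar L_h$ is asymptotically distributed as $\exp(\|\bar h\|\xi-\|\bar h\|^2/2)$. Since $\mathbb E|e^{\sigma\xi-\sigma^2/2}-1|\le\sigma$, part (i) follows from (3).

For (ii), every $y\ge0$ satisfies
$$\mathbb E_0[T\bar L_h]\le y\,\mathbb E_0T+\mathbb E_0(\bar L_h-y)_+.$$
The function $\sigma\mapsto\mathbb E(e^{\sigma\xi-\sigma^2/2}-y)_+$ is continuous. It is nondecreasing, by Jensen's inequality for the exponential Brownian martingale. So the right side is at most $y\alpha+\mathbb E(e^{\sigma\xi-\sigma^2/2}-y)_++o(1)$. For $y=e^{\sigma z_\alpha-\sigma^2/2}$ this equals $\Phi(\sigma-z_\alpha)+o(1)$, and (3) gives the first bound.

The clusterings do not depend on $h$, so the same argument applies to $(\bar L_h+\bar L_{-h})/2$. The exponential is replaced by $e^{-\sigma^2/2}\cosh(\sigma\xi)$, and the choice $y=e^{-\sigma^2/2}\cosh(\sigma z_{\alpha/2})$ gives the second bound.

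Now suppose each $c^m$ is dominated by $r^m$. Apply the definition to a finite net of linear combinations of the $u_\nu^m$. This gives
$$\big[\langle\bar u_\nu^m,\bar u^m_{\nu'}\rangle\big]_{\nu,\nu'}\preceq\Big[\iint r^m\,(u^m_\nu\otimes u^m_{\nu'})\,\mathrm d\mathbb P^m\mathrm d\mathbb P^m\Big]_{\nu,\nu'}+o_p(1)\,\mathrm{Id}.$$
Hadamard products preserve the order of positive semidefinite matrices. Take the product over $m$ and evaluate the quadratic form at $(\gamma_\nu)_\nu$. By (1), this gives $\|\bar h\|^2\le n\,\mathrm{HSIC}_r^2(\mathbb P_h)+o_p(1)$.

For (iii), let $\sigma=\sqrt n\,\mathrm{HSIC}_r(\mathbb P_h)$. If $\sigma=0$, the constant test suffices. Otherwise put
$$\eta(\kappa)=\int h(x)\prod_m\frac{p^m(\kappa_m\mid x^m)}{p^m(\kappa_m)}\,\mathrm d\mathbb P_0(x),\qquad w(\mathbf j)=\eta(c^1_{j_1},\dots,c^M_{j_M}),$$
with $\eta=0$ where a denominator vanishes. Convergence of the cluster means gives $\|w^\circ-\bar h\|=o_p(1)$ and $\|\bar h\|=\sigma+o_p(1)$.

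The array $w^\circ$ depends on its indices only through their clusters, so $\langle w^\circ,h\rangle=\langle w^\circ,\bar h\rangle=\sigma^2+o_p(1)$. By (11), rejecting when $Z_{w^\circ}(\mathrm{id})>\sigma z_\alpha$ has the stated level and power. By Lemma 13, this statistic is $\sqrt n$ times the $\eta$-weighted sum of the centered table. ∎

#### B.2.4 Proof of Corollary 3

Assume (a), and choose $s$ so that $\varepsilon<\liminf_n(\mathbb E_hT-\mathbb E_0T)$. By Theorem 2(i),
$$\mathbb E_0\|\bar h\|=|t|\prod_m\mathbb E_0\|\bar u^m\|$$
stays away from zero. Each factor is bounded, so (b) follows.

Assume (b). Let $v^m$ be the empirically centered indicator of a cluster whose label is chosen uniformly from $[K]$. Then
$$\mathbb E_0|\langle v^m,u^m\rangle|\ge\frac{\mathbb E_0\|\bar u^m\|^2}{K\|u^m\|_\infty}-o(1).$$
Put $w=\otimes_mv^m$, so that $w=w^\circ$ and $\|w\|\le1$. Reject when $|Z_w(\mathrm{id})+\sqrt{1-\|w\|^2}\,\xi|>z_{\alpha/2}$.

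By (11), the level tends to $\alpha$ and the power is $\mathbb E_0\beta_\alpha(t\prod_m\langle v^m,u^m\rangle)+o(1)$. The factors are independent and bounded, and their absolute means stay away from zero. Hence the power stays above $\alpha$ by a positive constant.

Both constructions preserve polynomial running time when the layers can be sampled in polynomial time. ∎

#### B.2.5 Proof of Theorem 4

Let $\Lambda_K$ and $\Lambda_G$ be the likelihood ratios of the Gram matrices and of the graphs. Since $\Lambda_G=\mathbb E_0[\Lambda_K\mid G]$,
$$\mathbb E_0(\Lambda_K-\Lambda_G)^2=\mathbb E_0\Lambda_K^2-\mathbb E_0\Lambda_G^2.$$

**Second moments.** Fix either observation, with likelihood ratio $\Lambda$. Under the null, draw a conditionally independent copy $\mathbf X'$ of the latent positions given that observation. Let $h'$ be its array. The pairs $(\mathbf X^m,\mathbf X'^m)$ are independent over $m$ and exchangeable. Lemma 13 and (10) give
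$$\mathbb E_0\Lambda^2=\mathbb E_0[L_h(\pi)L_{h'}(\pi)]=\mathbb E_0e^{\langle h,h'\rangle}+o(1).\tag{12}$$

Let $\mathcal G^m$ be the group of bijections of $\mathcal X^m$ that preserve $k^m$ and $\mathbb P^m$. The feature distance metrizes $\mathcal X^m$, so $\mathcal G^m$ is a compact group of isometries. Consider the empirical law $\hat\mu^m$ of the pairs $(X_i^m,X_i'^m)$.

We claim that $\hat\mu^m$ converges in distribution to the image of $\mathbb P^m$ under $x\mapsto(x,g^mx)$, where $g^m$ is Haar distributed on $\mathcal G^m$. This holds when the Gram matrices are observed, and also when the graphs are observed and $n\rho_n\to\infty$.

To prove the claim, drop the index $m$, and let $\mathbf K'$ be the Gram matrix of $\mathbf X'$. In both cases,
$$\sup_{\|u\|_\infty,\|v\|_\infty\le1}|\langle u,(\mathbf K-\mathbf K')v\rangle|=o_p(1).\tag{13}$$
This is trivial when $\mathbf K$ is observed. Otherwise let $\mathbf A$ be the adjacency matrix. For fixed sign vectors $u,v$, fixed $\delta\in(0,1)$ and large $n$, Bernstein's inequality gives
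$$\mathbb P\big(|\langle u,(\mathbf A/\rho_n-\mathbf K)v\rangle|>\delta\big)\le2e^{-c\delta^2\rho_nn^2}$$
with an absolute constant $c>0$. A union bound over the $4^n$ pairs of sign vectors controls the supremum. The same bound holds for $\mathbf K'$, since $(\mathbf A,\mathbf K')$ has the law of $(\mathbf A,\mathbf K)$. This proves (13).

Let $\mu$ be a subsequential distributional limit of $\hat\mu$. Apply (13) to a countable dense family of continuous functions of $(x,x')$. Almost surely, it follows that $k(x,y)=k(x',y')$ for all $(x,x')$ and $(y,y')$ in the support of $\mu$.

In particular, feature distances agree. Both marginals of $\mu$ equal $\mathbb P$, which has full support. So the compact support of $\mu$ is the graph of some $g\in\mathcal G$. Applying a fixed element of $\mathcal G$ to all of $\mathbf X'$ leaves its posterior law unchanged. The law of $g$ is therefore left invariant, hence Haar. This proves the claim.

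Approximate the factors of $h$ by continuous functions in $L^2(\mathbb P^m)$. The claim and (12) then give
$$\mathbb E_0\Lambda^2\to\Psi(1),\qquad \Psi(\theta)=\int\exp\big(\theta\langle h,h\circ g\rangle_{L^2(\mathbb P_0)}\big)\,\mathrm dg,$$
where $\mathrm dg$ is Haar measure on $\prod_m\mathcal G^m$.

**Part (i).** Both second moments have the same limit, so $\mathbb E_0|\Lambda_K-\Lambda_G|\to0$. Take $T'=\mathbb E_0[T\mid G]$. It has the level of $T$, and $\mathbb E_hT'-\mathbb E_hT=\mathbb E_0[T(\Lambda_G-\Lambda_K)]\to0$.

**Part (ii).** Generate each layer by first retaining each pair with probability $\rho_n$, independently of the latent positions. For some $p>0$, with probability tending to one, at least $pn$ nodes belong to no retained pair in any layer.

On this event, given the retained pairs, the graphs are a randomization of the Gram matrices of $\lceil(1-p)n\rceil$ nodes. At that sample size the local direction is $(\sqrt{1-p}+o(1))h$. Off this event, the conditional second moment is at most $e^{2R^2}$. Jensen's inequality therefore gives $\limsup_n\mathbb E_0\Lambda_G^2\le\Psi(1-p)$.

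We have $\Psi'(0)=\|\int h\circ g\,\mathrm dg\|_{L^2(\mathbb P_0)}^2\ge0$. Also $\Psi''>0$, because $g\mapsto\langle h,h\circ g\rangle_{L^2(\mathbb P_0)}$ is continuous and positive at the identity. Hence $\Psi(1-p)<\Psi(1)$.

Finally, $\mathbb E_0\Lambda^2=2\int_0^\infty\mathbb E_0(\Lambda-y)_+\,\mathrm dy$, and the fourth moments are bounded. So there are $\delta>0$ and $y_n\ge0$ such that, for large $n$,
$$\mathbb E_0(\Lambda_K-y_n)_+\ge\mathbb E_0(\Lambda_G-y_n)_++\delta.$$
Let $\alpha_n$ be the level of the test $\mathbb 1\{\Lambda_K>y_n\}$. Its power is $y_n\alpha_n+\mathbb E_0(\Lambda_K-y_n)_+$. Every graph test of that level has power at most $y_n\alpha_n+\mathbb E_0(\Lambda_G-y_n)_+$. ∎

#### B.2.6 Proof of Theorem 5

We need the optimal accuracy of a single layer in squared error. The next lemma adapts the neighbourhood-removal argument that Mossel et al. (2016) gave for classification error.

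**Lemma 14.** Consider one two-block layer with sign vector $x$.

(i) Every clustering with fixed $K$ satisfies $\|\bar x\|^2\le q+o_p(1)$.

(ii) Let $q>0$ and $\delta>0$. There is a polynomial-time algorithm, commuting with relabelling, with output $v\in[-1,1]^n$ such that the following holds for large $n$. With probability at least $1-\delta$, the quantities $\langle v,1\rangle$, $\|v\|^2-q$ and $|\langle v,x\rangle|-q$ are all at most $\delta$ in absolute value.

*Proof.* Fix $\ell$. Let $\mu_i$ be the tree posterior mean computed from the depth-$\ell$ neighbourhood of $i$ and the true signs on its boundary. Set $\mu_i=0$ if that neighbourhood is not a tree. By Lemma 7,
$$\langle\mu,1\rangle\to0,\qquad \|\mu\|^2\to q_\ell,\qquad \langle\mu,x\rangle\to q_\ell\qquad\text{in probability.}\tag{14}$$

(i) Condition on the graph and on all signs at distance at least $\ell$ from $i$. The posterior weight of the remaining signs is $\prod_{\{j,k\}\text{ an edge}}(1+\lambda x_jx_k)$ times a factor from the non-edges. That factor is constant up to $1+o_p(1)$, because only $\mathcal O_p(1)$ signs vary and $\sum_jx_j=\mathcal O_p(\sqrt n)$. Hence the posterior mean of $x_i$ is $\mu_i+o_p(1)$.

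For $j\ne i$, with probability tending to one, this conditioning determines $x_j-\mu_j$. Thus $\mathbb E[v_iv_j(x_i-\mu_i)(x_j-\mu_j)]\to0$ for every bounded vector $v$ computed from the graph. It follows that $\langle v,x-\mu\rangle=o_p(1)$. Applying this to the cluster indicators gives
$$\|\bar x-\bar\mu\|^2\le2\sum_\kappa|\langle\mathbb 1\{c=\kappa\},x-\mu\rangle|=o_p(1).$$
So $\|\bar x\|^2\le q_\ell+o_p(1)$. Let $\ell\to\infty$.

(ii) Randomly flipping excess majority labels balances the output of Lemma 6 and reduces its overlap by at most a factor $2+o_p(1)$. After decreasing $\omega_0$, we may assume that the output is balanced and has absolute overlap at least $2\omega_0$.

For each pair $i<j$, delete a random set $V_0$ of $\lceil\log n\rceil$ other nodes. Then delete all nodes within distance $\ell-1$ of $i$ or $j$. Run the algorithm on the remainder, obtaining $y$ with signed overlap $\omega$.

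With probability tending to one, $\mathcal O(\log n)$ nodes are deleted and $V_0$ avoids both depth-$\ell$ neighbourhoods. Condition on the deleted set, its signs and its internal edges. The remaining signs are i.i.d. with bias $\mathcal O(\log n/n)$. The remaining edge probabilities differ by a factor $1+\mathcal O(\log n/n)$ from those of the block model on that many nodes. The resulting Kullback-Leibler divergence is $\mathcal O(\log^2n/n)$, so $|\omega|\ge2\omega_0$ with probability tending to one.

The edges joining the remainder to $V_0$, and to the nodes at distance $\ell-1$, have not been examined. They are independent of $y$ given the signs. This has two consequences.

- By Poisson approximation, the two neighbourhoods are asymptotically broadcast trees. At their leaves, $y_k$ equals $x_k$ times an independent sign of mean $\omega$.
- The sums of $y$ over the remaining neighbours of the nodes in $V_0$ are conditionally independent. They have bounded fourth moments and second moment $D+(D\lambda\omega)^2+o_p(1)$. Their mean square therefore gives a consistent estimate of $|\omega|$.

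Use this estimate to flip the leaf outputs independently, reducing their absolute correlation with the true signs to $\omega_0+o_p(1)$. Let $\tilde\mu_i$ and $\tilde\mu_j$ be the tree posterior means for leaf correlation $\omega_0$. Put $B_{ij}=B_{ji}=\tilde\mu_i\tilde\mu_j$ and $B_{ii}=0$.

On the tree, the noisy posterior mean is a conditional expectation of the noiseless one. Their mean squared difference is therefore the difference of their second moments, which vanishes as $\ell\to\infty$ by Lemma 8. The unknown sign of $\omega$ cancels in $B_{ij}$. Consequently
$$\lim_{\ell\to\infty}\limsup_n\mathbb E\|B-\mu\otimes\mu\|^2=0.$$

Let $v$ be the leading eigenvector of $B$, with a random sign, scaled to norm $\sqrt q$ and clipped to $[-1,1]$. The matrix $\mu\otimes\mu$ has spectral gap $q_\ell+o_p(1)\ge q+o_p(1)$. So for large $\ell$ and $n$, the vector $v$ is arbitrarily close to $\pm\mu$ with arbitrarily high probability. Now use (14). ∎

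**Part (i).** Flipping all signs in layer 1 preserves the law of its graph and changes $h$ to $-h$. Hence $\mathbb E_hT=\mathbb E_{-h}T$. Lemma 14(i) gives $\|\bar h\|\le t\sqrt{q_1\cdots q_M}+o_p(1)$. Theorem 2(ii), with $s\to0$, proves the upper bound.

If some $q_m=0$, the constant test attains it. Otherwise take $w=\otimes_mv^m$ from Lemma 14(ii), and reject when
$$|Z_{w^\circ}(\mathrm{id})|>z_{\alpha/2}\max\big\{\|w^\circ\|,\tfrac12\sqrt{q_1\cdots q_M}\big\}.$$
By (11), the asymptotic level is at most $\alpha$, and the limiting power approaches the stated value as $\delta\to0$.

**Impossibility in parts (ii) and (iii).** Put $\theta=t/\sqrt n$. Suppose layers $1,\dots,k$ are subcritical, with $k\in\{1,2\}$. Reveal the signs of all other layers, which have the same law under both hypotheses. As a reference measure for the first $k$ layers, use independent Erdős-Rényi graphs with edge probabilities $D_m/n$.

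In layer $m$, the conditional densities for sign vectors $x$ and $x'$ have inner product
$$W_m(z)=\prod_{i<j}\Big(1+\frac{D_m\lambda_m^2}{n-D_m}z_iz_j\Big),\qquad z_i=x_ix_i'.$$
Let $V(\theta)$ be the squared $L^2$ distance between the alternative and null densities. Averaging over the signs, with the uniform vectors $z^1,\dots,z^k$ held fixed, gives
$$V(\theta)=\mathbb E\Big[\prod_{m\le k}W_m(z^m)\Big(\prod_i\big(1+\theta^2\textstyle\prod_{m\le k}z_i^m\big)-1\Big)\Big]=\displaystyle\sum_{S\ne\emptyset}\theta^{2|S|}\prod_{m\le k}\hat W_m(S).$$
The total variation distance is at most $\sqrt{V(\theta)}$. All coefficients $\hat W_m(S)$ are nonnegative, so $V(\theta)\le(\theta/\theta_1)^2V(\theta_1)$ for $\theta\le\theta_1$.

Put $a_m=D_m\lambda_m^2/(1-D_m/n)$. Then $W_m(z)\le\exp(a_m(\sum_iz_i)^2/(2n))$. Fix $p\in(1,2]$ with $pD_m\lambda_m^2<1$ for $m\le k$. Gaussian linearization and $\cosh u\le e^{u^2/2}$ give $\mathbb EW_m^p\le(1-pa_m)^{-1/2}$, which is bounded for large $n$.

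- For $k=1$, take $\theta_1=n^{-1/4}$. The product $\prod_i(1+z_i/\sqrt n)$ has bounded moments of every order, so Hölder's inequality bounds $V(\theta_1)$.
- For $k=2$, take $\theta_1=\sqrt{p-1}$. The Cauchy-Schwarz inequality and Lemma 9 give $V(\theta_1)\le\|W_1\|_{L^p}\|W_2\|_{L^p}$.

In both cases $\theta=o(\theta_1)$, so $V(\theta)\to0$.

**The test in part (ii).** For $m\ge2$, let $y^m$ be the output of Lemma 6, symmetrized by a random relabelling. Put $v_i=\prod_{m\ge2}y_i^m$ and $u_i=\prod_{m\ge2}X_i^m$.

Layers $2,\dots,M$ have their null law under both hypotheses. By (9), $\langle v,u\rangle=\prod_{m\ge2}\langle y^m,\mathbf X^m\rangle+o_p(1)$, which stays away from zero. Given these layers and their signs, the $X_i^1$ are independent with means $\theta u_i$, where $\theta=0$ under the null. Hence, under either hypothesis,
$$\langle v,\mathbf X^1\rangle=\theta\langle v,u\rangle+\mathcal O_p(n^{-1/2}).$$

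Let $\mathbf A^1$ be the adjacency matrix of layer 1, and put $U=\sum_{i<j}(A^1_{ij}-D_1/n)v_iv_j$. Given $v$ and $\mathbf X^1$, it has mean $\frac{D_1\lambda_1}2(n\langle v,\mathbf X^1\rangle^2-1)$ and variance at most $D_1n$. So $U=\mathcal O_p(\sqrt n)$ under the null, while $U$ is of order $t^2$ under the alternative. Rejecting when $U>tn^{1/4}$ completes the proof. ∎
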